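# The Complexity of Learning the Obstacle-to-Solution Operator with respect to Gaussian Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz operators cannot be learned at algebraic rates in the worst case. This leaves open whether the operators that motivate the class are themselves hard. We answer the question for the standard example, the obstacle-to-solution operator on the unit square. Consider any Gaussian measure with $C^3$ sample paths whose support contains all test functions, however fast its spectrum decays. We prove that this single operator admits no algebraic rate of approximation by best $s$-term Hermite expansions in any coordinates, or by shallow networks with arbitrary weights and activations. If the load is unknown, no linear learning method attains an algebraic rate in the number of samples. For Matérn fields the errors decay at best polylogarithmically, and low-rank tensor formats fail as well. Deep ReLU networks, by contrast, converge algebraically. The lower bounds follow from a general theorem: a kink with infinitely many curved directions rules out algebraic low-rank approximation.

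**Keywords:** Operator learning; Sample complexity; Obstacle problem; Gaussian measures; Depth separation.

## 1 Introduction

This paper concerns one Lipschitz operator, the solution map of the classical obstacle problem, and its approximation in $L^2$ when the obstacle is a Gaussian random field. Section 1.1 explains why worst-case theory does not settle this question. The results are described in Section 1.2 and their limitations in Section 1.3. Section 1.4 fixes notation.

### 1.1 Motivation and literature review

Let $\Omega=(0,1)^2$. For a load $f\in L^2(\Omega)$ and an obstacle $v\in H_0^1(\Omega)$, put

$$
F_f(v):=\operatorname{argmin}\Big\{\tfrac12\int_\Omega|\nabla u|^2-\int_\Omega fu:\ u\in H_0^1(\Omega),\ u\ge v\Big\}.
$$

#### 1.1.1 Worst-case theory

Holomorphic operators have sparse polynomial expansions that converge algebraically (Cohen and DeVore, 2015). The operator $F_f$ is Lipschitz but not holomorphic. It is the example with which Adcock, Griebel and Maier (2024) motivate their study of Lipschitz operators. They show that Hermite projection is optimal on a Gaussian Sobolev ball containing a multiple of every such operator, and that its error is subalgebraic for every Gaussian measure. Related bounds are due to Kovachki, Lanthaler and Mhaskar (2024) and Adcock, Maier and Parhi (2025). Liu (2026) obtained sharp minimax rates for algebraic spectra. Adcock, Griebel and Maier (2026) developed a practical Hermite method and tested it on an obstacle problem.

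These lower bounds measure the size of a class. They do not exclude that $F_f$, which has much additional structure, belongs to a small class on which polynomial or kernel methods converge quickly. Finding classes that describe such applications is posed as an open problem by Adcock, Griebel and Maier (2024, Section 1.3) and by Brugiapaglia, Franco and Nelsen (2026).

#### 1.1.2 Lower bounds for individual functions

The hard operators of Lanthaler (2023) and Lanthaler and Stuart (2023) are constructed for the purpose. The lower bounds for concrete PDEs of Bachmayr, Cohen and Dahmen (2018) and Lanthaler et al. (2023) are algebraic.

Closest in spirit to our work are the depth separations of Eldan and Shamir (2016), Daniely (2017) and Safran and Shamir (2017), which concern functions of a norm or an inner product in growing finite dimension. E and Wojtowytsch (2022) showed that curved singular sets are incompatible with finite Barron norm. See also Rezaei and Wojtowytsch (2026).

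We borrow several ideas. Bounding widths through nearly orthogonal test functions goes back at least to Barron (1993). Directional monotonicity is a standard tool for free boundaries (Caffarelli, 1998). Identity (3.5) below is the defining relation of a quadrature domain (Sakai, 1982).

### 1.2 Contributions

**Assumption 1.1.** The measure $\mu$ is a centered Gaussian measure on $\mathcal B:=\{v\in C^3(\overline\Omega):v|_{\partial\Omega}=0\}$ whose support contains $C_c^\infty(\Omega)$.

Let $\phi_{\mathbf k}(x)=\sin(\pi k_1x_1)\sin(\pi k_2x_2)$ for $\mathbf k\in\mathbb N^2$, and let the $\xi_{\mathbf k}$ be independent standard normal variables. The assumption holds for the law of $\sum a_{\mathbf k}\xi_{\mathbf k}\phi_{\mathbf k}$ whenever the $a_{\mathbf k}>0$ decay fast enough, and the decay may be arbitrarily fast. The choice $a_{\mathbf k}=|\mathbf k|^{-\alpha}$ with $\alpha>4$ gives the *Matérn measure* $\mu_\alpha$. Its PCA eigenvalues in $H_0^1(\Omega)$ are $\lambda_i\asymp i^{1-\alpha}$.

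We call a sequence $(E_s)$ *subalgebraic* if $\inf_s s^aE_s>0$ for every $a>0$.

*1.* In Section 2 we identify a geometric cause of slow convergence.

**Result 1 (Curved kinks; Theorem 2.3, Corollary 2.6).** *If a Lipschitz functional has a kink along a hypersurface with infinitely many curved directions, then its best low-rank, Hermite and shallow-network approximation errors are subalgebraic.*

This applies under any Gaussian measure of full support. It covers the maximum of two smooth functionals whose difference has a Hessian of infinite rank at a regular zero. Piecewise holomorphy is therefore no substitute for holomorphy.

*2.* In Section 3 we find such a kink in the obstacle operator. Its curvature comes from the motion of the free boundary.

**Result 2 (Parametric complexity of one operator; Theorems 4.1, 4.3).** *Fix a smooth load $f$, for example $f=0$. Under Assumption 1.1, the best $s$-term Hermite error and the best width-$s$ shallow-network error of $F_f$ are subalgebraic. For $\mu_\alpha$ they are at least $c(\log s)^{-C}$, as is the error of sums of $s$ product functions. For $\alpha>7$, the best $s$-term error in the PCA coordinates satisfies*

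$$
(\log s)^{-3\alpha/4-\varepsilon}\lesssim \sigma_s(F_f)\lesssim(\log s)^{-(\alpha-2)/2+\varepsilon}.
$$

The upper bound is the one valid for all Lipschitz operators. For large $\alpha$, the obstacle operator can thus improve on the worst-case exponent by a factor of at most about $3/2$.

*3.* We then consider learning $F_f$ when $f$ is unknown.

**Result 3 (Sample complexity; Theorem 4.2, Proposition 4.4).** *On the family $\{F_f:\|f\|_{C^1}\le1\}$, every linear method has subalgebraic error in the number $m$ of samples. For $\mu_\alpha$ it needs $m\ge\exp(c\,\varepsilon^{-c})$ samples to reach a small error $\varepsilon$. Empirical risk minimization over deep ReLU networks needs $O(\varepsilon^{-4})$ samples.*

Linear methods include polynomial least squares, random features, and regression with any fixed scalar kernel. The bound for deep networks uses known techniques and is included for comparison.

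### 1.3 Limitations and future work

We require $C^3$ sample paths, and we treat tensor formats only for Matérn fields. The exponents are not shown to be sharp, and those in Theorem 2.3 are certainly wasteful. The bounds are asymptotic: their constants contain the probability of one particular configuration of obstacles. Rough fields and exact exponents remain open.

### 1.4 Basic notation

We write $B(x,r)$ for open balls and $B_r=B(0,r)$. The $H_j$ are the orthonormal Hermite polynomials, and $H_\gamma(\xi)=\prod_iH_{\gamma_i}(\xi_i)$. Positive constants $c,C$ may change from line to line.

## 2 Curved kinks and low-rank approximation

### 2.1 Preliminaries and main result

In this section $\mathcal B$ is any separable Banach space. Let $X,Y$ be independent centered Gaussian vectors in $\mathcal B$, with Cameron–Martin spaces $\mathcal H_X,\mathcal H_Y$. For $\ell,\ell'\in\mathcal B^*$, put $\langle\ell,\ell'\rangle_X=\mathbb E[\ell(X)\ell'(X)]$. We use the following standard facts (Bogachev, 1998).

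- One has $|\ell(h)|\le\|\ell\|_X\|h\|_{\mathcal H_X}$.
- The support of $X$ is the closure of $\mathcal H_X$, and $\|X\|$ has Gaussian tails.
- For orthonormal $h_1,\dots,h_n\in\mathcal H_X$, one has $X=X^\perp+\sum g_jh_j$ with independent standard normal $g_j$ that are independent of $X^\perp$.

For a Lipschitz functional $Q:\mathcal B\to\mathbb R$ and an open set $\mathcal W\subset\mathcal B$, define

$$
e_r(Q;\mathcal W)^2:=\inf_{\dim V\le r}\mathbb E\big[\mathbf 1_{\{Y\in\mathcal W\}}\operatorname{dist}(Q(\cdot+Y),V)^2\big].
$$

Subspaces and distances are taken in $L^2$ of the law of $X$. In particular, $e_r(Q):=e_r(Q;\mathcal B)$ is the least error in approximating $Q(X+Y)$ by a sum $\sum_{j\le r}a_j(X)b_j(Y)$.

**Definition 2.1 (Kink).** The functional $Q$ has a *kink* at $v^\circ$ if there are an open ball $\mathcal O$ centered at $v^\circ$ and differentiable $\Phi,S:\mathcal O\to\mathbb R$, with $\Phi(v^\circ)=0$, such that the following hold on $\mathcal O$.

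- (K1) The derivatives of $S$ up to order three are bounded. Moreover, $Q=S$ where $\Phi\le0$, and $Q\ge S+c\Phi^2$ where $\Phi>0$.
- (K2) The derivative $\Phi'$ is bounded, and $|\Phi(v+h)-\Phi(v)-\Phi'(v)h|\le C\|h\|^{3/2}$.
- (K3) There are $h_X\in\mathcal H_X$ and $h_Y\in\mathcal H_Y$ with $\Phi'(v)h_X\ge1$ and $\Phi'(v)h_Y\ge1$ for all $v$.

**Definition 2.2 (Curvature).** Let $L\ge n$. The kink is *$(n,L)$-curved* if there is a Borel map $\mathcal O\ni v\mapsto x_v\in[-1,1]^2$ with the following property. For each $v_0\in\mathcal O$ there is an $n$-dimensional subspace $E\subset\mathcal H_Y$ such that

$$
\|v-v'\|_{\mathcal H_Y}^9\le L\big(\|\Phi'(v)-\Phi'(v')\|_X+|x_v-x_{v'}|\big)
\tag{2.1}
$$

whenever $v,v'\in\mathcal O\cap B(v_0,1/L)$ and $v-v'\in E$.

Thus, up to two auxiliary parameters, the normal of the kink varies in $n$ independent directions.

**Theorem 2.3 (Curved kinks have large rank).** *Suppose that $Q$ has a kink at $v^\circ=v_X+v_Y$, where $v_X\in\operatorname{supp}X$ and $v_Y\in\mathcal W\cap\operatorname{supp}Y$. There is $c>0$, independent of $n$, $L$ and $r$, such that if the kink is $(n,L)$-curved with $n\ge4000$, then*

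$$
e_r(Q;\mathcal W)\ge c\,L^{-500}\,r^{-900/n},\qquad r\in\mathbb N.
$$

### 2.2 Proof of Theorem 2.3

We restrict $Q$ to small Gaussian windows. In a window that meets the kink, $Q$ correlates with a high-frequency function of the normal coordinate. Curvature makes these functions almost orthogonal for different values of $Y$, so no small space captures them. The first lemma supplies the functions.

**Lemma 2.4 (Detecting a kink).** *Let $J,N\in\mathbb N$, $0<\tau\le1$, $|t_0|\le1$ and $Z\sim\mathcal N(0,1)$. There is a function $\psi$, orthogonal to $H_0,\dots,H_{N-1}$ and with $\|\psi(Z)\|_2\le C_J\tau^{-1/2}$, that has the following property. Let $W$ be a square-integrable random variable and $b\ge0$. Suppose that, on an event $\mathcal A$, one has $W=0$ if $Z\le t_0-\tau$ and $W\ge b$ if $Z\ge t_0+\tau$. Then*

$$
\mathbb E[W\psi(Z)]\ge b-C_J(b+\|W\|_2)\Big(\tau^{-1}\mathbb P(\mathcal A^c)^{1/2}+\sqrt N(\tau\sqrt N)^J\Big).
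$$

*Proof.* Let $\rho$ equal $1$ on $[1,2]$, a polynomial on $[-2,-1]$, and $0$ elsewhere. Choose the polynomial so that the moments of $\rho$ of order less than $J$ vanish. Put

$$
\psi_0(t)=\sqrt{2\pi}\,e^{t^2/2}\,\tau^{-1}\rho\big((t-t_0)/\tau\big).
$$

Then $|\psi_0|\le C_J/\tau$ and $\|\psi_0(Z)\|_2\le C_J\tau^{-1/2}$. On $\mathcal A$ we have $W\psi_0(Z)\ge b\,\psi_0(Z)\mathbf 1_{\{Z>t_0\}}$, and the right side has expectation $b$. Hence

$$
\mathbb E[W\psi_0(Z)]\ge b-C_J\tau^{-1}\mathbb E[(b+|W|)\mathbf 1_{\mathcal A^c}].
$$

By Cramér's inequality the $H_j$ are uniformly bounded on $[-3,3]$. Since $H_j'=\sqrt jH_{j-1}$, Taylor's formula gives, for $j<N$,

$$
|\mathbb E[\psi_0(Z)H_j(Z)]|=\Big|\int\rho(t)H_j(t_0+\tau t)\,dt\Big|\le C_J(\tau\sqrt N)^J.
$$

We obtain $\psi$ by deleting these $N$ Hermite components from $\psi_0$. ∎

*Proof of Theorem 2.3.* No constant below depends on $n$, $L$ or $r$. Set

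$$
\varsigma=c_0/L,\quad \eta=c_1L^{-20}r^{-36/n},\quad \delta=\eta^8,\quad\tau=\eta^2,\quad N=\lceil\eta^{-3}\rceil,
$$

where first $c_0$ and then $c_1$ is chosen small. With independent copies $X',X''$ of $X$ and $Y',Y''$ of $Y$, we realize

$$
X=X_0+\delta X',\quad Y=Y_0+\varsigma Y',\qquad X_0=\sqrt{1-\delta^2}\,X'',\quad Y_0=\sqrt{1-\varsigma^2}\,Y''.
$$

Put $v_0=X_0+Y_0$ and $v_1=X_0+Y=v_0+\varsigma Y'$.

By (K2) and (K3), $\sigma_v:=\|\Phi'(v)\|_X$ lies in a fixed interval $[c_2,C]$. Write $\theta_v=\Phi'(v)/\sigma_v$. Fix $R>0$ with $B(v^\circ,2R)\subset\mathcal O$ and $B(v_Y,R)\subset\mathcal W$, and define

$$
\mathcal G=\{Y\in\mathcal W,\ \|Y'\|\le1,\ \|v_1-v^\circ\|<R,\ |\Phi(v_1)|\le c_2\delta\}.
$$

*Step 1: $\mathbb P(\mathcal G)\ge c\delta$.* By (K2) and (K3), there is $\varepsilon_1\in(0,R/3)$ such that for every $v\in B(v^\circ,\varepsilon_1)$, the line $v+\mathbb Rh_Y$ contains a zero of $\Phi$ within distance $R/3$ of $v$. Write $Y''=Y^\perp+th_Y$, with a real Gaussian variable $t$ independent of $Y^\perp$. For large $T$, the event

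$$
\|X''-v_X\|<\varepsilon_1/4,\quad\|Y''-v_Y\|<\varepsilon_1/4,\quad\|Y'\|\le1,\quad|t|\le T
$$

has a fixed probability $p_0>0$. For small $c_0,c_1$, it implies $\|v_1-v^\circ\|<\varepsilon_1$ and $\|Y-v_Y\|<\varepsilon_1$. So, with probability at least $p_0$, the triple $(X'',Y^\perp,Y')$ is such that $\mathcal G$ holds for all $t$ in an interval of length $c\delta$ inside a fixed bounded set. Integrating over $t$ proves the claim.

*Step 2: Correlation in one window.* Let $\|v-v^\circ\|<R$ and $|\Phi(v)|\le c_2\delta$. Take $\psi$ from Lemma 2.4 with $J=50$ and $t_0=-\Phi(v)/(\delta\sigma_v)$. Consider the following functions of $X'$:

$$
Q^v=Q(v+\delta X'),\qquad \psi_v=\psi(\theta_v(X')).
$$

They satisfy $\|Q^v\|_2\le C$ and $\|\psi_v\|_2\le C/\eta$. The event $\mathcal A=\{\|X'\|\le1/\eta\}$ fails with probability at most $Ce^{-c/\eta^2}$. On $\mathcal A$, (K2) gives

$$
\Phi(v+\delta X')=\delta\sigma_v\big(\theta_v(X')-t_0\big)+O(\eta^{21/2}).
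$$

As $\delta\tau=\eta^{10}$, the variable $W=\mathbf 1_{\mathcal A}\,(Q-S)(v+\delta X')$ satisfies the hypothesis of Lemma 2.4 with $b=c\eta^{20}$. The error term in the lemma is $O(\eta^{23})$.

Furthermore, $Q^v-W$ is within $O(\delta^3)$ in $L^2$ of the quadratic Taylor polynomial of $S(v+\delta X')$. That polynomial is orthogonal to $\psi_v$, because its conditional expectation given $\theta_v(X')$ is again quadratic. Hence $|\langle Q^v-W,\psi_v\rangle|\le C\eta^{23}$, and

$$
\langle Q^v,\psi_v\rangle\ge c\eta^{20}.
\tag{2.2}
$$

*Step 3: The normals are spread out.* Condition on $(X_0,Y_0)$. We may assume $v_0\in\mathcal O$, since otherwise $\mathcal G$ cannot occur. We claim that for each $\theta$ with $\|\theta\|_X=1$,

$$
\mathbb P\big(\mathcal G,\ |\langle\theta_{v_1},\theta\rangle_X|>1-\eta^2/2\ \big|\ X_0,Y_0\big)\le C\eta^{n/18-3}.
\tag{2.3}
$$

On this event, $\|\Phi'(v_1)-a\theta\|_X\le C\eta$ for some $|a|\le C$. Round $(a,x_{v_1})\in\mathbb R^3$ to a grid of mesh $\eta$. This splits the event into at most $C\eta^{-3}$ sets of values of $Y'$, on each of which $\Phi'(v_1)$ (in the norm $\|\cdot\|_X$) and $x_{v_1}$ vary by at most $C\eta$.

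Let $E$ be the subspace attached to $v_0$. If $y,y'$ lie in one of these sets and $y-y'\in E$, then (2.1) yields

$$
\|y-y'\|_{\mathcal H_Y}\le\varsigma^{-1}(CL\eta)^{1/9}\le\eta^{1/18}.
$$

A subset of $\mathbb R^n$ of diameter $\eta^{1/18}$ has standard Gaussian measure at most $\eta^{n/18}$. Conditioning on the part of $Y'$ independent of its $E$-component gives (2.3).

*Step 4: Conclusion.* Fix $V$ with $\dim V\le r$, and let $e^2$ be the corresponding expectation in the definition of $e_r(Q;\mathcal W)^2$. For almost every $X_0$, the functions $g(X_0+\delta X')$ with $g\in V$ form a space of square-integrable functions of $X'$ of dimension at most $r$. Let $P$ be the orthogonal projection onto it. By Fubini's theorem,

$$
\mathbb E\big[\mathbf 1_{\mathcal G}\|Q^{v_1}-PQ^{v_1}\|_2^2\big]\le e^2.
$$

Still conditioning on $(X_0,Y_0)$, let $\Sigma=\mathbb E_{Y'}[\mathbf 1_{\mathcal G}\,\psi_{v_1}\otimes\psi_{v_1}]$. The identity $\mathbb E[H_i(\theta(X'))H_j(\theta'(X'))]=\delta_{ij}\langle\theta,\theta'\rangle_X^j$ shows that

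$$
|\langle\psi_v,\psi_{v'}\rangle|\le C\eta^{-2}|\langle\theta_v,\theta_{v'}\rangle_X|^N.
$$

Expand $\|\Sigma\|_{\rm HS}^2$ using two independent copies of $Y'$, and apply (2.3). Since $n\le L\le\eta^{-1/20}$, we obtain

$$
\|\Sigma\|_{\rm HS}^2\le C\eta^{-4}\big(\eta^{n/18-3}+e^{-1/\eta}\big)\le C\eta^{-4}\eta^{n/18-3}.
$$

We have $r\eta^{n/36}\le1$ and $n/36-3\ge102$. Therefore

$$
\mathbb E_{Y'}\big[\mathbf 1_{\mathcal G}\|P\psi_{v_1}\|_2^2\big]=\operatorname{tr}(P\Sigma)\le\sqrt r\,\|\Sigma\|_{\rm HS}\le C\eta^{49}.
$$

On $\mathcal G$, (2.2) implies $c\eta^{20}\le C\eta^{-1}\|Q^{v_1}-PQ^{v_1}\|_2+C\|P\psi_{v_1}\|_2$. Squaring, integrating and using Step 1 gives

$$
c\eta^{48}\le C\eta^{-2}e^2+C\eta^{49}.
$$

For small $c_1$ it follows that $e\ge c\eta^{25}$, which is the assertion. ∎

### 2.3 Hermite expansions and shallow networks

Let $\mu$ be a centered Gaussian measure on $\mathcal B$, let $\mathcal Y$ be a Hilbert space, and fix $d\in\mathbb N$. For $F\in L^2_\mu(\mathcal B;\mathcal Y)$, let $E_s^{\rm H}(F)$ and $E_s^{\rm R}(F)$ be its distances from the following two sets.

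- **(H)** Sums $\sum_{\gamma\in I}y_\gamma H_\gamma(\xi)$ with $|I|\le s$ and $y_\gamma\in\mathcal Y$. Here $\xi=(\xi_i)$ is any orthonormal sequence in the $L^2_\mu$-closure of $\mathcal B^*$.
- **(R)** Sums $\sum_{j\le s}g_j(W_jv)$ of square-integrable terms, with bounded linear $W_j:\mathcal B\to\mathbb R^d$ and arbitrary measurable $g_j:\mathbb R^d\to\mathcal Y$.

All ingredients may depend on $F$ and $s$. Already for $d=1$, format (R) contains all networks with one hidden layer of width $s$ and linear encoder and decoder.

**Proposition 2.5 (Reduction to rank).** *Let $Q$ be Lipschitz, and let $X$ and $Y$ both have the law of $v/\sqrt2$, where $v\sim\mu$. There is an integer $q$, depending only on $d$, such that*

$$
\min\{E_s^{\rm H}(Q),E_s^{\rm R}(Q)\}\ge e_{(s+1)^q}(Q)-Cs^{-1/2}.
$$

*Proof.* *Format (H).* Larsson-Cohn (2002) proved that the Gaussian $L^p$-norm of $H_j$ is of order $j^{-1/4}$ for $p<2$. Also $\|H_j\|_{4/3}<1$ for $j\ge1$. So there is an integer $a$ with $\|H_j\|_{4/3}\le(1+j)^{-1/a}$ for all $j$. With $\varrho(\gamma)=\prod_i(1+\gamma_i)$, Hölder's inequality gives

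$$
|\langle Q,H_\gamma\rangle|\le\|Q\|_4\,\varrho(\gamma)^{-1/a}.
$$

Project $Q$ onto any $s$ Hermite polynomials and discard those with $\varrho(\gamma)>s^a$. This changes the projection by at most $\|Q\|_4s^{-1/2}$.

Each $\xi_i(X+Y)$ is almost surely a function of $X$ plus a function of $Y$. Expanding in monomials shows that $H_\gamma(\xi(X+Y))$ is a sum of $\varrho(\gamma)$ products of a function of $X$ and a function of $Y$. What remains of the projection therefore has rank at most $s^{a+1}$.

*Format (R).* Let $\Pi$ be the projection onto the Wiener chaoses of order at most $s$. Lipschitz functionals belong to the first-order Gaussian Sobolev space (Bogachev, 1998, Example 5.4.10), so $\|Q-\Pi Q\|_2\le Cs^{-1/2}$.

Let $G=\sum_j g_j\circ W_j$. Each $\Pi(g_j\circ W_j)$ is a polynomial of degree at most $s$ in $W_jv$. Thus $(\Pi G)(X+Y)$ has rank at most $s(s+1)^d$. Finally, $\|Q-G\|_2\ge\|Q-\Pi G\|_2-\|Q-\Pi Q\|_2$. ∎

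Both errors are nonincreasing in $s$. Hence they are subalgebraic whenever $e_r(Q)$ is, and they inherit any lower bound of the form $c(\log r)^{-C}$.

**Corollary 2.6 (Piecewise smooth functionals).** *Let $\mu$ have full support. Let $Q$ be Lipschitz and equal to $\max\{S_1,S_2\}$ near $v^\circ$, where $S_1,S_2\in C^3$. Suppose that $\Phi=S_2-S_1$ satisfies $\Phi(v^\circ)=0$ and $\Phi'(v^\circ)\ne0$, and that $\Phi''(v^\circ):\mathcal B\to\mathcal B^*$ has infinite rank. Then $E_s^{\rm H}(Q)$ and $E_s^{\rm R}(Q)$ are subalgebraic.*

*Proof.* Take $X,Y$ as in Proposition 2.5. The space $\mathcal H_X=\mathcal H_Y$ is dense, so (K1)–(K3) hold on a small ball with $S=S_1$. Given $n$, choose an $n$-dimensional $E\subset\mathcal H_Y$ on which $\Phi''(v^\circ)$ is injective. By full support, $\|\cdot\|_X$ is a norm on $\mathcal B^*$. On a sufficiently small ball, continuity of $\Phi''$ then gives

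$$
\|\Phi'(v)-\Phi'(v')\|_X\ge c_n\|v-v'\|_{\mathcal H_Y}\qquad\text{for }v-v'\in E.
$$

So (2.1) holds with $x_v=0$ and some $L$. Theorem 2.3 gives $e_r(Q)\ge c_nr^{-900/n}$ for every large $n$. ∎

## 3 The kink of the obstacle operator

We use obstacles shaped like a crater with a central peak. The membrane rests on the rim and spans the crater. A kink occurs when the peak first touches it. The normal of this kink contains the harmonic measure of the free boundary along the rim, and we show that this measure responds to arbitrarily many independent perturbations.

### 3.1 Preliminaries

Let $u_f\in H_0^1(\Omega)$ solve $-\Delta u_f=f$. The following facts are classical (Kinderlehrer and Stampacchia, 1980; Rodrigues, 1987).

- (F1) One has $F_f(v)=u_f+F_0(v-u_f)=v+P_+(u_f-v)$, where $P_+$ is the metric projection of $H_0^1$ onto its nonnegative cone. Hence $F_f(v)$ is $1$-Lipschitz in $v$ and in $u_f$, and $F_0$ is positively homogeneous.
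- (F2) $F_0(v)$ is the least superharmonic $H^1$-function that lies above $v$ and is nonnegative on $\partial\Omega$. Hence $F_0$ preserves order and is nonexpansive in the uniform norm.
- (F3) Let $u$ solve the unloaded problem on a disc or square, with obstacle and boundary values $v\in H^2$. Then $0\le-\Delta u\le(-\Delta v)_+$, and $\Delta u=0$ on $\{u>v\}$.

In this section we move the origin to $(1/4,1/2)$ and take $1/16$ as the unit of length. This does not affect $F_0$. The disc $\overline B_3$ then lies inside the left half of $\Omega$.

Choose a smooth radial function $p$ with

$$
p=|x|^2\ \text{ for }|x|\le\tfrac14,\qquad p=|x|^2-1-2\log|x|\ \text{ for }|x|\ge\tfrac12,
$$

and $p>0$ in between. Then $\Delta p=4$ for $|x|\ge1/2$, and $p$ and $\nabla p$ vanish on the unit circle. Let $v^*=\chi\cdot(M-p)$, where the constant $M$ satisfies $M-p\ge1$ on $\overline\Omega$, and $\chi\in C_c^\infty(\Omega;[0,1])$ equals $1$ on $\overline B_3$. Fix also $\zeta\in C_c^\infty(B_{1/4};[0,1])$ with $\zeta=1$ on $\overline B_{1/8}$. For a sufficiently small $\varepsilon_0>0$, define

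$$
\mathcal O^*=\{v\in H_0^1(\Omega)\cap C(\overline\Omega):\ \|v-v^*\|_\infty+\|v-v^*\|_{C^3(\overline B_3)}<\varepsilon_0\}.
$$

We first observe that the crater is sealed off from the rest of the domain. The function $p\mathbf 1_{\{|x|\ge1\}}$ is convex, lies below $p$, and has a positive definite Hessian for $|x|>1$. So for $11/10\le|z|\le5/2$, the tangent plane of $v^*$ at $z$ lies above $\max\{v^*,1\}+c|x-z|^2$ on $\overline\Omega$. Consequently the tangent plane at $z$ of any $v\in\mathcal O^*$ lies above $\max\{v,0\}$. By (F2),

$$
F_0(v)=F_0(v-\zeta)=v\qquad\text{for }11/10\le|x|\le5/2.
$$

Both functions therefore solve obstacle problems on $B_2$ to which (F3) applies.

Subtracting $\zeta$ removes the peak. We set

$$
U_v=F_0(v-\zeta),\qquad w_v=(U_v-v)|_{B_2},\qquad D_v=\{x\in B_2:w_v+\zeta>0\}.
$$

The complementarity conditions show that $w_{v^*}=p\mathbf 1_{B_1}$. By (F2), $\|w_v-w_{v'}\|_\infty\le2\|v-v'\|_\infty$. By (F3), the $w_v$ are bounded in $W^{2,4}(B_2)$. Hence $w_v$ is as close to $w_{v^*}$ in $C^1(\overline B_2)$ as we wish. For small $\varepsilon_0$ we thus have:

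- $\overline B_{9/10}\subset D_v\subset B_{11/10}$, and $w_v>0$ on $D_v\setminus B_{1/8}$;
- $w_v$ and $\nabla w_v$ vanish outside $D_v$, and $\Delta w_v=-\Delta v\,\mathbf 1_{D_v}$;
- $-\Delta v\ge3$ and $|\nabla\Delta v|\le1$ on $\overline B_2\setminus B_{1/2}$.

For $v,v'\in\mathcal O^*$ we abbreviate $D=D_v$, $D'=D_{v'}$, $w=w_v$ and $w'=w_{v'}$. The Green function of $D$ is denoted by $G_D$.

### 3.2 Geometry of the noncontact set

**Lemma 3.1.** *Let $v,v'\in\mathcal O^*$.*

*(a) For $0<s\le1$, one has $(1-s)D+s\overline B_{1/4}\subset D$. In particular, for $z\in\partial D$, the disc $B((1-s)z,s/4)$ lies in $D$ and the disc $B((1+s)z,s/4)$ does not meet $D$.*

*(b) One has $(1-t)D\subset D'$ for $t=14\|v-v'\|_\infty^{1/2}$.*

*(c) For $x\in\overline B_{1/4}$ and measurable $A\subset D$, one has $\int_AG_D(x,y)\,dy\ge c|A|^{10}$.*

*Proof.* (a) For $b\in\overline B_{1/4}$, let $Z=(b-x)\cdot\nabla w$. In $D\setminus\overline B_{1/2}$,

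$$
\Delta Z=-(b-x)\cdot\nabla\Delta v+2\Delta v<0.
$$

On $\partial D$ we have $Z=0$. On $|x|=1/2$, the function $Z$ is close to $(b-x)\cdot\nabla p=6(|x|^2-b\cdot x)\ge3/4$. By the minimum principle, $Z\ge0$.

Thus $w$ is nondecreasing along the segment from any $y\in D\setminus\overline B_{1/2}$ toward $b$, until the segment enters $\overline B_{1/2}$. So the segment stays in $D$. This proves the inclusion and gives the interior disc. If $y=(1+s)z-sb$ belonged to $D$, then so would $z=(y+sb)/(1+s)$. This gives the exterior disc.

(b) We may assume $0<t\le1/10$. Let $y\in D$ with $|y|>9/10$; smaller $y$ cause no difficulty. The closed disc with center $(1-t/2)y$ and radius $t/8$ lies in $D\setminus\overline B_{1/2}$. There $w\ge0$ and $\Delta w\ge3$, so the disc contains a point $y'$ with $w(y')\ge\frac34(t/8)^2$.

With $s=t/(2-t)$, we have $(1-t)y=(1-s)y'+sb$ for some $b\in\overline B_{1/4}$. The monotonicity in (a) gives

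$$
w((1-t)y)\ge3t^2/256>2\|v-v'\|_\infty.
$$

Hence $w'((1-t)y)>0$.

(c) Comparison with $B_{9/10}$ gives $G_D(x,\cdot)\ge c$ on $\overline B_{4/5}$. Let $y\in D$ and $|(1-s)y|\ge4/5$. Then $G_D(x,\cdot)$ is positive and harmonic on $B((1-s)y,s/4)$. Harnack's gradient estimate gives

$$
|\partial_s\log G_D(x,(1-s)y)|\le9/s.
$$

Integrating, we get $G_D(x,\cdot)\ge cs^9$ on $(1-s)D$. Since $|D\setminus(1-s)D|\le8s$, the choice $s=|A|/16$ proves the claim. ∎

By (a), $D_v$ is a Lipschitz domain. For $x\in\overline B_{1/4}$, let $\omega_v^x$ be its harmonic measure, and define

$$
\ell_v^x(h)=h(x)-\int_{\partial D_v}h\,d\omega_v^x=-\int_{D_v}G_{D_v}(x,y)\Delta h(y)\,dy.
$$

This functional depends only on $h|_{B_2}$. We have $\ell_v^x(v)=-w_v(x)$ and $|\ell_v^x(h)|\le2\sup_{B_2}|h|$. Interior estimates for harmonic functions give

$$
|\ell_v^x(h)-\ell_v^{x'}(h)|\le C\|h\|_{C^1(\overline B_2)}|x-x'|.
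\tag{3.1}
$$

**Lemma 3.2 (Monotonicity and linearization).** *For $v,v'\in\mathcal O^*$, $h=v'-v$ and $x\in\overline B_{1/4}$,*

$$
(\ell_v^x-\ell_{v'}^x)(h)\ge c\,|D\triangle D'|^{10},
\tag{3.2}
$$

$$
|w'(x)-w(x)+\ell_v^x(h)|\le C\|h\|_{C^2(\overline B_2)}\|h\|_\infty^{1/2}.
\tag{3.3}
$$

*Proof.* Green's representation of $w'$ on $D$ yields

$$
(\ell_v^x-\ell_{v'}^x)(v')=\int_{\partial D}w'\,d\omega_v^x+\int_{D\setminus D'}G_D(x,y)(-\Delta v'(y))\,dy\ge c|D\setminus D'|^{10},
$$

by Lemma 3.1(c). Exchanging $v$ and $v'$ and adding gives (3.2).

The left side of the last display equals $w'(x)-w(x)+\ell_v^x(h)$. Both added terms are nonnegative, so this quantity lies between $0$ and

$$
(\ell_v^x-\ell_{v'}^x)(h)\le\|\Delta h\|_{L^\infty(B_2)}\int|G_D(x,y)-G_{D'}(x,y)|\,dy.
$$

Let $a=1-t$, with $t$ from Lemma 3.1(b). Both $D$ and $D'$ lie between $aD$ and $a^{-1}D$. With $T(x)=\int G_D(x,y)\,dy$, the last integral is therefore at most $a^{-2}T(ax)-a^2T(x/a)$. This is at most $Ct$, since $T$ and $\nabla T$ are uniformly bounded on $B_{1/2}$. ∎

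### 3.3 The kink

Define the height of the peak above the membrane $U_v$, and the contact force near the peak, by

$$
\Phi(v)=\max_{\overline B_{1/4}}(-w_v),\qquad Q_0(v)=\int\nabla F_0(v)\cdot\nabla\zeta.
$$

Note that $\Phi(v^*)=0$. Since $U_v$ is harmonic on $B_{9/10}$, the function $w_v$ is $C^2$-close to $|x|^2$ on $\overline B_{1/4}$. The maximum is therefore attained at a unique point $x_v\in B_{1/16}$, which depends continuously on $v$. Moreover,

$$
\tfrac12|x-x_v|^2\le\Phi(v)+w_v(x)\le2|x-x_v|^2\qquad\text{on }\overline B_{1/4}.
\tag{3.4}
$$

**Lemma 3.3.** *The following hold on $\mathcal O^*$.*

*(a) One has $\Phi'(v)=\ell_v^{x_v}$ and $\Phi'(v)\zeta=1$, and*

$$
|\Phi(v+h)-\Phi(v)-\Phi'(v)h|\le C\|h\|_{C^2(\overline B_2)}\|h\|_\infty^{1/2}.
$$

*(b) If $\Phi(v)\le0$, then $Q_0(v)=0$. If $\Phi(v)>0$, then $Q_0(v)\ge c_\varepsilon\Phi(v)^{1+\varepsilon}$ for every $\varepsilon\in(0,1]$.*

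*Proof.* (a) By (3.1) and (3.4),

$$
\max_x\big(-w_v(x)+\ell_v^x(h)\big)=\Phi(v)+\ell_v^{x_v}(h)+O(\|h\|_{C^1}^2).
$$

Combine this with (3.3) and the inequality $\|h\|_{C^1}^2\le C\|h\|_{C^2}\|h\|_\infty$ on $\overline B_2$. Finally, $\zeta(x_v)=1$ and $\zeta=0$ on $\partial D_v$.

(b) If $\Phi(v)\le0$, then $U_v\ge v$. Hence $F_0(v)=U_v$, which is harmonic near $\operatorname{supp}\zeta$.

Otherwise, let $u=F_0(v)$ and $z=(u-U_v)|_{B_2}$. Then $z\in H_0^1(B_2)$ and $z\ge0$. Where $u=v$, we have $z=-w_v\le\Phi(v)\zeta$. Since $u$ and $U_v$ are superharmonic,

$$
\int_{B_2}|\nabla z|^2\le\int_{B_2}z\,(-\Delta u)\le\Phi(v)Q_0(v).
$$

By (3.4), $z\ge-w_v\ge\Phi(v)/2$ on a disc of radius $\Phi(v)^{1/2}/2$. The embedding $H_0^1(B_2)\subset L^{2/\varepsilon}(B_2)$ now gives $\int|\nabla z|^2\ge c_\varepsilon\Phi(v)^{2+\varepsilon}$. ∎

### 3.4 Curvature

Fix a radial $\beta\in C_c^\infty(B_4)$ with $\Delta\beta\ge0$ outside $B_{1/4}$ and $\Delta\beta\ge1$ for $1\le|x|\le3$. The Newtonian potential of a suitable radial function of mean zero has these properties. For large $n$, define

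$$
\mathcal S_n=\{\zeta\}\cup\{\beta(n^4(\cdot-y)):|y|\le3/2\}\subset C_c^\infty(B_2).
$$

**Lemma 3.4 (Every combination of bumps moves the free boundary).** *Let $n$ be sufficiently large and $v_0\in\mathcal O^*$. There are $\beta_1,\dots,\beta_n\in\mathcal S_n$ with the following property. Any functions $k_j$ with $\|k_j-\beta_j\|_{C^2(\overline B_2)}\le n^{-2}$ are linearly independent, and*

$$
|a|_\infty\le C\,|D\triangle D'|
$$

*whenever $v,v'\in\mathcal O^*$ are within $n^{-18}$ of $v_0$ in the uniform norm and $v'-v=\sum_j a_jk_j$. Neither $C$ nor the threshold for $n$ depends on $v_0$, and $C$ does not depend on $n$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and put $D_0=D_{v_0}$ and $\rho=n^{-4}$. Let $z_j\in\partial D_0$ have argument $2\pi j/n$, so that $|z_i-z_j|\ge1/n$ for $i\neq j$. Define

$$
\beta_j(x)=\beta\Big(\frac{x-(1+\rho)z_j}{\rho}\Big),\qquad p_j=(1+n^{-3})z_j,\qquad\varphi_j(x)=\operatorname{Re}\frac{z_j-p_j}{x-p_j}.
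$$

By Lemma 3.1(a) and (b), $|D\triangle D_0|\le Cn^{-9}$, and $p_j$ has distance at least $n^{-3}/8$ from $D\cup D'$. So $\varphi_j$ is harmonic near the closure of $D\cup D'$, and $|\varphi_j|\le9$ on this set.

The function $w\in W^{2,4}(B_2)$ is supported in $\overline D$. Integration by parts gives

$$
\int_D\varphi_i\Delta v=-\int_D\varphi_i\Delta w=0,
\tag{3.5}
$$

and the same holds for $D'$ and $v'$. The matrix $\Lambda_{ij}=\int_D\varphi_i\Delta k_j$ therefore satisfies

$$
|(\Lambda a)_i|=\Big|\int(\mathbf 1_D-\mathbf 1_{D'})\varphi_i\Delta v'\Big|\le C|D\triangle D'|.
$$

It remains to show that $\Lambda$ is diagonally dominant. The exterior disc at $z_j$ shows that $\Delta\beta_j\ge0$ on $D_0$. On the interior disc $B((1-\rho)z_j,\rho/4)$ we have $\Delta\beta_j\ge\rho^{-2}$. Hence $\int_{D_0}\Delta\beta_j\ge\pi/16$. Replacing $D_0$ by $D$ changes this integral by at most $C\rho^{-2}n^{-9}=C/n$.

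On $\operatorname{supp}\beta_j$ we have $\varphi_j=1+O(1/n)$, and $\varphi_i=O(n^{-2})$ for $i\ne j$. Also $\|\Delta\beta_j\|_{L^1}\le C$. Consequently

$$
\Lambda_{jj}\ge\pi/16-C/n,\qquad|\Lambda_{ij}|\le Cn^{-2}\quad(i\ne j).
$$

Thus $|\Lambda a|_\infty\ge|a|_\infty/8$ for large $n$, which proves the inequality. Invertibility of $\Lambda$ for $v=v_0$ gives linear independence. ∎

We return to the space $\mathcal B$ of Assumption 1.1. We say that a Gaussian pair $(X,Y)$ in $\mathcal B$ *resolves level $n$ at cost $\kappa\ge1$* if for each $g\in\mathcal S_n$ there are $h\in\mathcal H_X$ and $k\in\mathcal H_Y$ with

$$
\|h\|_{\mathcal H_X}\le\kappa,\qquad\|k\|_{\mathcal H_Y}\le\kappa,\qquad h=k\text{ on }B_2,\qquad\|k-g\|_{C^2(\overline B_2)}\le n^{-2}.
$$

For a general load, define the observable

$$
Q_f(v)=-\int F_f(v)\,\Delta\zeta=Q_0(v-u_f)-\int u_f\,\Delta\zeta.
\tag{3.6}
$$

**Theorem 3.5 (The obstacle operator has a curved kink).** *Let $f\in L^2(\Omega)\cap C^2(\Omega)$. There are $v^\circ\in C_c^\infty(\Omega)$ and $n_0\in\mathbb N$ with the following property. If $(X,Y)$ resolves a level $n\ge n_0$ at cost $\kappa$, then $Q_f$ has an $(n,Cn^{18}\kappa^{10})$-curved kink at $v^\circ$. For a fixed pair $(X,Y)$, the data in Definition 2.1 and the constant $C$ can be chosen independently of $n$ and $\kappa$.*

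*Proof.* By elliptic regularity, $u_f\in C(\overline\Omega)\cap C^3(\overline B_3)$. Choose $A\ge1$ large, and put

$$
t=-\Phi(v^*-u_f/A),\qquad v^\circ=A(v^*+t\zeta).
$$

The map $v\mapsto(v-u_f)/A$ takes a ball $\mathcal O\subset\mathcal B$ around $v^\circ$ into $\mathcal O^*$. Since $\Phi'\zeta=1$, it takes $v^\circ$ to a zero of $\Phi$. We compose $\Phi$, $D_v$, $\ell_v^x$ and $x_v$ with this map and keep their names. By (3.6) and homogeneity of $F_0$, the preceding estimates change only by constant factors.

Lemma 3.3 gives (K1), with constant $S$, and (K2). Fixed multiples of the approximants to $\zeta$ at any one resolved level give (K3).

Given $v_0\in\mathcal O$, take the $\beta_j$ from Lemma 3.4 and their approximants $h_j,k_j$. Let $E=\operatorname{span}\{k_j\}$. Suppose that $v,v'\in\mathcal O$ are within $cn^{-18}$ of $v_0$ and that $v'-v=k=\sum a_jk_j$. Put $h=\sum a_jh_j$. Then $h=k$ on $B_2$, and both Cameron–Martin norms are at most $n\kappa|a|_\infty$. Lemma 3.4, (3.2) and (3.1) give

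$$
c|a|_\infty^{10}\le(\ell_v^{x_v}-\ell_{v'}^{x_v})(h)\le Cn\kappa|a|_\infty\big(\|\Phi'(v)-\Phi'(v')\|_X+|x_v-x_{v'}|\big).
$$

This implies (2.1) with $L=Cn^{18}\kappa^{10}$. ∎

## 4 Parametric and sample complexity

### 4.1 Main results

Lower bounds are stated with output space $\mathcal Y=L^2(\Omega)$ and upper bounds with $\mathcal Y=H_0^1(\Omega)$. Both therefore hold for either choice.

For $\mu_\alpha$ we consider two more formats, with best approximation errors $E_s^{\rm P}$ and $E_s^{\rm T}$.

- **(P)** Sums of $s$ finite products $y_j\prod_{\mathbf k}g_{j,\mathbf k}(\xi_{\mathbf k})$, with $y_j\in\mathcal Y$ and arbitrary univariate factors. This includes sparse grids and expansions in any tensor product basis.
- **(T)** Tensor trains with ranks at most $s$ in the variables $x,\xi_{\mathbf k_1},\xi_{\mathbf k_2},\dots$, for an arbitrary but fixed enumeration of $\mathbb N^2$.

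**Theorem 4.1 (Curse of parametric complexity for one operator).** *Let $f\in L^2(\Omega)\cap C^2(\Omega)$.*

*(a) Under Assumption 1.1, $E_s^{\rm H}(F_f)$ and $E_s^{\rm R}(F_f)$ are subalgebraic.*

*(b) For $\mu=\mu_\alpha$ with $\alpha>4$, the sequence $E_s^{\rm T}(F_f)$ is subalgebraic, and*

$$
\min\{E_s^{\rm H}(F_f),E_s^{\rm R}(F_f),E_s^{\rm P}(F_f)\}\ge c(\log s)^{-C},\qquad s\ge2.
$$

Now let the load be an unknown element of the unit ball $\mathcal F$ of $C^1(\overline\Omega)$. A *linear method of size $m$* is any procedure whose output has the form

$$
\widehat F(v)=\sum_{i=1}^m y_i\,a_i(v),\qquad y_i\in\mathcal Y.
$$

The scalar functions $a_i$ may be random, but their joint law must not depend on $f$. The coefficients $y_i$ may depend on $f$ in any way. For instance, kernel regression from $m$ sample points $v_i$ has $a_i=K(\cdot,v_i)$. Let $E_m^{\rm L}$ be the infimum, over all such methods, of $\sup_{f\in\mathcal F}(\mathbb E\|F_f-\widehat F\|_{L^2_\mu}^2)^{1/2}$.

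**Theorem 4.2 (Curse of sample complexity for linear methods).** *Under Assumption 1.1, $E_m^{\rm L}$ is subalgebraic. For $\mu_\alpha$ with $\alpha>4$, one has $E_m^{\rm L}\ge c(\log m)^{-C}$ for $m\ge2$.*

Finally, let $\sigma_s(F_f)$ denote the best $s$-term Hermite error in the PCA coordinates $(\xi_{\mathbf k})$.

**Theorem 4.3 (Rate of polynomial chaos).** *Let $\mu=\mu_\alpha$ with $\alpha>7$, and let $f\in L^2(\Omega)\cap C^2(\Omega)$. For every $\varepsilon>0$ and $s\ge2$,*

$$
c_\varepsilon(\log s)^{-3\alpha/4-\varepsilon}\le\sigma_s(F_f)\le C_\varepsilon(\log s)^{-(\alpha-2)/2+\varepsilon}.
$$

### 4.2 Lower bounds

The functional $u\mapsto-\int u\,\Delta\zeta$ is bounded on $L^2(\Omega)$ and preserves each format. It therefore suffices to prove the lower bounds for $Q_f$.

Suppose that $(X,Y)$ satisfies the support condition of Theorem 2.3 and resolves a large level $n$ at cost $\kappa_n$. Theorems 2.3 and 3.5 give

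$$
e_r(Q_f;\mathcal W)\ge c\,(n\kappa_n)^{-C}\,r^{-900/n}.
\tag{4.1}
$$

If all large levels are resolved, this sequence is subalgebraic in $r$. If moreover $\kappa_n\le n^C$, then choosing $n$ of order $\log r$ gives the lower bound $c(\log r)^{-C}$.

*Proof of Theorem 4.1.* *Formats (H) and (R).* Take $X,Y$ as in Proposition 2.5, with $v_X=v_Y=v^\circ/2$. Their Cameron–Martin spaces equal the space $\mathcal H_\mu$ of $\mu$, with proportional norms. The set $\mathcal S_n$ is compact in $\mathcal B$ and lies in the closure of $\mathcal H_\mu$. So every level is resolved at finite cost.

For $\mu_\alpha$, integration by parts gives $\|g\|_{\mathcal H_\mu}\le C\|g\|_{C^{2\lceil\alpha\rceil}}$ for $g\in C_c^\infty(\Omega)$. Hence $\kappa_n\le n^C$. Now apply (4.1) and Proposition 2.5.

*Format (P).* Let $X$ consist of the modes with odd $k_1$, and $Y$ of those with even $k_1$. These are the symmetric and antisymmetric parts of the field under reflection in the vertical midline of $\Omega$. Since $v^\circ\in\mathcal H_\mu=\mathcal H_X\oplus\mathcal H_Y$, the support condition holds.

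If $g^\#$ is the reflection of $g\in\mathcal S_n$, then $h=g+g^\#$ and $k=g-g^\#$ both equal $g$ on $B_2$. Again $\kappa_n\le n^C$. A sum of $s$ products has rank at most $s$ for this splitting, so (4.1) applies.

*Format (T).* Fix a large $n$. The set $\mathcal S_n$ is compact in $\mathcal H_\mu$. So there is $J$ such that every $g\in\mathcal S_n$ is within $n^{-2}$ in $C^2$ of its projection $h$ onto the first $J$ modes. Let $X$ consist of these modes and $Y$ of the rest. The support condition holds as before.

The first $J$ modes are analytic, hence linearly independent on $\Omega\setminus\overline B_2$. We can therefore choose $\tilde h\in C_c^\infty(\Omega\setminus\overline B_2)$, linearly in $h$, with the same first $J$ sine coefficients as $h$. Then $k=h-\tilde h$ lies in $\mathcal H_Y$ and equals $h$ on $B_2$. So level $n$ is resolved at finite cost.

A tensor train has rank at most $s$ for this splitting. Thus $E_s^{\rm T}(F_f)\ge c_ns^{-900/n}$ for every large $n$. ∎

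*Proof of Theorem 4.2.* Let $X,Y\sim\mu$, and take $v_X=v^\circ$ and $v_Y=0$, with $v^\circ$ from Theorem 3.5 for the zero load. Let $\mathcal W$ be a ball around $0$ so small that $f=\Delta Y$ lies in $\mathcal F$ whenever $Y\in\mathcal W$. For this load $u_f=-Y$. By (3.6), $Q_f$ differs from $Q_0(\cdot+Y)$ by a constant.

Let $V$ consist of the square-integrable elements of $\operatorname{span}\{1,a_1,\dots,a_m\}$. The error of the method at $f$ is at least $c\operatorname{dist}(Q_0(\cdot+Y),V)$. Averaging its square over $Y\in\mathcal W$ and over the $a_i$ gives $E_m^{\rm L}\ge c\,e_{m+1}(Q_0;\mathcal W)$. The costs $\kappa_n$ are bounded as for format (H), and (4.1) applies. ∎

*Proof of the lower bound in Theorem 4.3.* Here the window is a block of PCA coordinates. Let $K$ be large, and write $v=v_0+h$, where $h$ contains the $K^2$ modes with $K<k_1,k_2\le2K$. Sums over $\mathbf k$ below run over this block. Fix $0<\varepsilon<\min\{1,(\alpha-7)/5\}$.

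A derivative of $h$ of order $j$ has pointwise standard deviation $O(K^{j+1-\alpha})$. It is a trigonometric polynomial, so its supremum is controlled by its values at $O(K^2)$ grid points. Hence the event

$$
\mathcal A=\{\|h\|_{C^j}\le K^{j+1-\alpha+\varepsilon}\text{ for }0\le j\le3\}
$$

fails with probability smaller than any power of $1/K$.

Let $v_0\in\mathcal O$ and $x=x_{v_0}$. The function $g=\sum\phi_{\mathbf k}(x)\phi_{\mathbf k}$ is a product of two one-dimensional Dirichlet-type kernels. It satisfies $g(x)\ge cK^2$, and $|g|\le CK$ on $\partial D_{v_0}$. Thus $\Phi'(v_0)g\ge cK^2$, and the Cauchy–Schwarz inequality gives $\sum(\Phi'(v_0)\phi_{\mathbf k})^2\ge cK^2$. Each summand is bounded. Therefore

$$
\Phi'(v_0)h=\sigma\sum\theta_{\mathbf k}\xi_{\mathbf k},\qquad\sigma\asymp K^{1-\alpha},\qquad\sum\theta_{\mathbf k}^2=1,\qquad\max\theta_{\mathbf k}^2\le CK^{-2}.
$$

Call $v_0$ *good* if $\|v_0-v^\circ\|<R$ and $|\Phi(v_0)|\le\sigma$, where $B(v^\circ,2R)\subset\mathcal O$. Choose a fixed finite sine sum $h_Y$ with $\Phi'h_Y\ge1$ on $\mathcal O$. Since $h\to0$ in probability in $\mathcal B$, the argument of Step 1 in Section 2.2 shows that $v_0$ is good with probability at least $cK^{1-\alpha}$.

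Fix a good $v_0$. Put $\tau=K^{-1-\varepsilon}$ and $N=\lfloor cK^2\rfloor$, with $c$ so small that $N\max\theta_{\mathbf k}^2\le1/e$. On $\mathcal A$, the remainder in Lemma 3.3(a) is

$$
O\big(K^{-\alpha+(7-\alpha+3\varepsilon)/2}\big)=o(\sigma\tau).
$$

Apply Lemma 2.4 to $W=Q_f(v_0+h)-S$, with $t_0=-\Phi(v_0)/\sigma$ and $J$ large in terms of $\alpha$ and $\varepsilon$. By Lemma 3.3(b), the function $\Psi=\psi(\theta\cdot\xi)$ satisfies

$$
\mathbb E_h[Q_f(v_0+h)\Psi]\ge c(\sigma\tau)^{1+\varepsilon},\qquad\|\Psi\|_2\le C\tau^{-1/2}.
$$

Next, recall that $H_j(\theta\cdot\xi)=\sum_{|\gamma|=j}(j!/\gamma!)^{1/2}\theta^\gamma H_\gamma(\xi)$. The squared coefficients form a multinomial distribution, whose largest atom is nonincreasing in $j$. For $j\ge N$ it is at most $(N\max\theta_{\mathbf k}^2)^N\le e^{-N}$. So the projection of $\Psi$ onto any $s$ Hermite polynomials in the block has norm at most $(se^{-N})^{1/2}\|\Psi\|_2$.

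For fixed $v_0$, an $s$-term expansion lies in the span of $s$ such polynomials. If $s\le e^{N/2}$, its conditional error is therefore at least $c\tau^{1/2}(\sigma\tau)^{1+\varepsilon}$. Integrating over good $v_0$ gives

$$
\sigma_s(F_f)^2\ge cK^{-(\alpha+\varepsilon)(3+2\varepsilon)}.
$$

Choose $K\asymp\sqrt{\log s}$. Since $\varepsilon$ was arbitrarily small, the claim follows. ∎

### 4.3 Upper bounds

*Proof of the upper bound in Theorem 4.3.* We use Adcock, Griebel and Maier (2024, Theorems 2.11, 3.1 and 3.6(a)). They show that if $(b_i)\in\ell^2$ and $\lambda_i/b_i^2=i^{-a}$ with $a>0$, then every Lipschitz operator has $s$-term Hermite error $O((\log s)^{-a/2+\varepsilon})$. Since $\lambda_i\asymp i^{1-\alpha}$, every $0<a<\alpha-2$ is admissible. ∎

For comparison, we record what depth achieves. The construction unrolls a projected iteration, as in Schwab and Stein (2022), and the discretization estimate is that of Falk (1974). We do not optimize the rates.

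**Proposition 4.4 (Deep networks).** *Let Assumption 1.1 hold. For $f\in L^2(\Omega)$ and $0<h\le1/2$, there is a ReLU network $\Psi_{h,f}$, with linear encoder and decoder and $O(h^{-4}\log(1/h))$ weights, such that*

$$
\|F_f(v)-\Psi_{h,f}(v)\|_{H_0^1}\le Ch\,(\|f\|_{L^2}+\|v\|_{\mathcal B}),\qquad v\in\mathcal B.
$$

*For unknown $f\in\mathcal F$, consider $m$ samples $(v_i,F_f(v_i))$ with independent $v_i\sim\mu$. Empirical risk minimization over a finite family of these networks has root mean square error $O(m^{-1/4})$, uniformly in $f$.*

*Proof.* Use linear finite elements on a uniform right-triangle mesh of width comparable to $h$, with nodal interpolant $I_h$. Let $z=u_f-v$ and $w=P_+z$. Let $w_h$ be the projection of $z$ onto the nonnegative finite element functions. By (F3) and convexity of $\Omega$, $\|w\|_{H^2}\le C\|\Delta z\|_{L^2}$. In the $H_0^1$-norm,

$$
\|w_h-w\|^2\le\|w_h-z\|^2-\|w-z\|^2\le\|I_hw-w\|^2+2\langle I_hw-w,w-z\rangle\le Ch^2\|\Delta z\|_{L^2}^2.
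$$

Let $\mathbf A$ be the stiffness matrix, whose spectrum lies in $[ch^2,8]$. Let $\mathbf v$ and $\mathbf f$ be the pairings of $-\Delta v$ and $f$ with the nodal basis. The nodal vector of $w_h$ is the fixed point of

$$
\mathbf w\mapsto\big(\mathbf w-\tfrac18(\mathbf A\mathbf w+\mathbf v-\mathbf f)\big)_+.
$$

This is a contraction with factor $1-ch^2$, and it is a ReLU layer with $O(h^{-2})$ weights. Run $O(h^{-2}\log(1/h))$ steps from zero, carrying $\mathbf v$ along. Then add the Ritz projection of $v$, whose nodal vector is $\mathbf A^{-1}\mathbf v$. By (F1), this gives $\Psi_{h,f}$.

The class $\mathcal F$ has a uniform $h$-net $\mathcal N\subset\mathcal F$ with $\log|\mathcal N|\le Ch^{-2}$. Let $\hat g\in\mathcal N$ minimize the empirical squared error of $\Psi_{h,g}$. By (F1), the variables $Z_g=\|F_g(v)-F_f(v)\|^2$ lie in a fixed interval $[0,b]$. Comparison with the net point nearest to $f$ shows that the sample mean $\overline Z_{\hat g}$ has expectation $O(h^2)$.

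Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb E\exp\big(\frac m{2b}(\mathbb EZ_g-2\overline Z_g)\big)\le1$ for each $g$. Hence

$$
\mathbb E\max_{g\in\mathcal N}(\mathbb EZ_g-2\overline Z_g)\le\frac{2b\log|\mathcal N|}{m}.
$$

The mean squared error is thus $O(h^2+h^{-2}/m)$. Take $h\asymp m^{-1/4}$. ∎

### 4.4 Discussion

The lower bounds exclude three natural candidates for a class that lies between holomorphic and Lipschitz operators, contains the obstacle problem, and allows algebraic rates.

**Corollary 4.5.** *Let Assumption 1.1 hold, and let $f\in L^2(\Omega)\cap C^2(\Omega)$.*

*(a) In no complete system of Gaussian coordinates do the Hermite coefficients of $F_f$ belong to $\ell^p$ for any $p<2$.*

*(b) The functional $Q_f$ does not belong to the closed convex hull of any $L^2_\mu$-bounded set of ridge functions. In particular, it has infinite Barron norm.*

*(c) Let a Hilbert space embed continuously in $L^2_\mu$ and contain $\{Q_g:g\in\mathcal F\}$ as a bounded set. Then the adaptive $m$-widths of its unit ball, in the sense of Adcock, Griebel and Maier (2024), are subalgebraic.*

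*Proof.* Otherwise, Stechkin's lemma would give the rate $s^{1/2-1/p}$ in (a), and Maurey's sampling argument would give the rate $s^{-1/2}$ in (b). Both contradict the bounds proved in Section 4.2. In (c), adaptive widths dominate Gelfand widths, and these equal the Kolmogorov widths for an embedding of Hilbert spaces. The latter are at least $c\,e_{m+1}(Q_0;\mathcal W)$ by the proof of Theorem 4.2. ∎

On the Gaussian Sobolev ball, linear Hermite projection is exactly optimal among all adaptive and nonlinear methods. On the obstacle family with Matérn inputs, Theorem 4.2 and Proposition 4.4 show that nonlinear reconstruction reduces the number of samples from exponential to polynomial.

## 5 Conclusions

For polynomial, kernel and shallow methods, the curse of complexity for Lipschitz operators is already present in the obstacle problem for the Laplacian. It appears in a single linear observable of the solution, and faster decay of the input spectrum does not remove it. Its cause is a kink whose normal varies in infinitely many directions, which obstructs algebraic rates for other piecewise smooth operators in the same way. Deep networks avoid the obstruction for the obstacle problem. A theory that explains efficient learning of this operator must therefore use more than Hermite sparsity, Barron norms or Hilbert space regularity.
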